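\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\def\dtv{d_{\mathrm{TV}}}
\def\bbR{\mathbb{R}}
\def\mX{\mathcal{X}}
\newcommand{\pd}{\textnormal{\textsc{pd}}}
\newcommand{\cd}{\textnormal{\textsc{cd}}}
\newcommand{\ale}{\textnormal{\textsc{ale}}}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}

\title{A Short Proof of the Robustness Bounds for Global Feature Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Robustness Bounds for Feature Effects}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the robustness bounds of Baniecki,
Casalicchio, Bischl and Biecek for partial dependence, conditional dependence
and accumulated local effects. All six bounds, three for data perturbation and
three for model perturbation, follow by integrating one pointwise inequality.
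It separates the mass that two distributions share from the mass on which they
differ. The proof needs neither a differentiability theorem for Lipschitz
functions nor any result on feature attributions. It also halves the constant
for partial and conditional dependence of probabilistic classifiers, and it
allows the data and the model to change together. Two explicit models show
that the constants in the six bounds are optimal.
\end{abstract}

\section{Introduction}

Partial dependence~\cite{friedman} and accumulated local effects~\cite{apley}
summarize a predictive model by one curve per feature. Such a curve is computed
from a model and a data distribution, and tampering with either can change what
it shows~\cite{fooling,xin}. A user of these explanations therefore needs to
know how far the curve can move.

Baniecki, Casalicchio, Bischl and Biecek~\cite{source} answered this with six
inequalities. Their main result bounds the change under data perturbation by a
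total variation distance \cite[Theorems~2 \& 4]{source}. Its counterpart for
model perturbation uses a supremum norm \cite[Lemma~2 \& Theorem~5]{source}.
The proofs consist of three separate chains of integral estimates and two
auxiliary lemmas. One lemma bounds the gradient of a Lipschitz function almost
everywhere, and so rests on Rademacher's theorem. The other is imported from
work on local feature attributions~\cite{lin}. This raises the question:
\begin{quote}
\emph{Is there one elementary inequality behind all six bounds?}
\end{quote}
We show that there is. Our contributions are as follows.
\begin{enumerate}
\item We derive the bounds for \emph{data perturbation}
(Theorems~\ref{th:pd-data} \& \ref{th:ale-data}) from a single pointwise
estimate (Lemma~\ref{lem:overlap}). The conclusions are at least as strong as
in~\cite{source}, and accumulated local effects need no computation of their
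own.
\item We read the bounds for \emph{model perturbation}
(Theorem~\ref{th:model}) off the same estimate, together with bounds for
\emph{simultaneous perturbation} (Corollary~\ref{cor:joint}).
\item We give \emph{cases of equality} for the six bounds
(Section~\ref{sec:examples}).
\end{enumerate}

\section{Related work}

\subsection{Global feature effects}

Partial dependence goes back to~\cite{friedman}. Accumulated local effects were
introduced in~\cite{apley} to avoid extrapolation when features are dependent.
In~\cite{ipdp}, partial dependence is tracked while the data and the model both
evolve. In~\cite{heiss}, the mean squared error of the estimators of both
effects is split into bias and variance terms. That analysis concerns random
sampling and training, whereas the bounds considered here are worst-case.

\subsection{Robustness bounds and the overlap of distributions}

The closest work is~\cite{source}, whose results we reprove. It builds
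on~\cite{lin}, where averaged predictions are controlled by total variation
under input perturbation \cite[Lemma~2]{lin} and by supremum norms under model
perturbation \cite[Lemmas~4--6]{lin}. The proof of \cite[Theorem~5]{source}
already treats the integrand of accumulated local effects as the conditional
dependence of a derivative. We use this observation for data perturbation too.

The probabilistic idea we use is not new. Bounding a difference of expectations
by total variation is classical~\cite{gibbs}, and splitting off the minimum of
two densities is the usual construction of a maximal coupling~\cite{lindvall}.
The three-term decomposition behind Lemma~\ref{lem:overlap}, and the resulting
estimate, appear for probability vectors in the proof of the tight simulation
lemma of Lobel and Parr \cite[Theorem~1]{lobel}. What we add is the reduction
of the feature effect bounds to this estimate. We prove it in full, so no cited
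result is used below.

\section{Notation and definition of feature effects}

Let $f\colon\bbR^d\to\bbR$ be a model and $p$ a density of the features,
supported on $\mX\subseteq\bbR^d$. Fix a set $s$ of features to be explained.
We write an input as $(z,y)$, where $z$ holds the features in $s$ and $y$ the
remaining ones. Let $q$ be the marginal density of $y$ and $q_z$ its
conditional density given $z$, so that $q_z(y)>0$ only if $(z,y)\in\mX$. Primes
mark perturbed objects, never derivatives. We put
\[
\dtv(q,q')=\tfrac12\int|q-q'|,\qquad
\|f\|_\infty=\sup_{\bbR^d}|f|,\qquad
\|f\|_{\infty,\mX}=\sup_{\mX}|f|.
\]

\begin{definition}[Partial and conditional dependence~\cite{friedman,apley}]
\[
\pd(z;f,p)=\int f(z,y)\,q(y)\,dy,\qquad
\cd(z;f,p)=\int f(z,y)\,q_z(y)\,dy.
\]
\end{definition}

\begin{definition}[Accumulated local effects~\cite{apley}]
Let $|s|=1$ and $h=\partial f/\partial z$. For a fixed starting point $a$ and
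$b\ge a$,
\begin{equation}\label{eq:ale}
\ale(b;f,p)=\int_a^b\!\!\int h(z,y)\,q_z(y)\,dy\,dz
=\int_a^b\cd(z;h,p)\,dz.
\end{equation}
\end{definition}

These are the definitions of~\cite{source}, where $a$ and $b$ are written
$\mathbf{x}_{\mathrm{min},s}$ and $\mathbf{x}_s$. As there, functions are
measurable and the effects being compared are understood to be defined and
finite. For~\eqref{eq:ale} this includes that, for almost every $z$, the
derivative exists for $q_z$-almost every $y$. Values assigned to $h$ where the
derivative does not exist then have no influence. A supremum involving
derivatives ranges over the points where they exist.

\section{Theoretical analysis}

A perturbation of size $\delta$ in total variation leaves mass $1-\delta$ in
place and moves mass $\delta$. On the mass left in place, only a change of the
model matters. On the moved mass, a value can at worst go from one end of its
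range to the other. The following lemma makes this precise.

\begin{lemma}\label{lem:overlap}
Let $r,r'$ be probability densities with $\delta=\dtv(r,r')$, and let $u,u'$ be
real functions with $ur$ and $u'r'$ integrable. Suppose that, up to null sets,
$|u-u'|\le\varepsilon$ where both densities are positive, and $u,u'\in[A,B]$
where the densities differ. Then
\[
\Big|\int ur-\int u'r'\Big|\le(1-\delta)\,\varepsilon+\delta\,(B-A).
\]
\end{lemma}
\begin{proof}
Let $m=\min(r,r')$. The functions $r-m$ and $r'-m$ are nonnegative, have the
same integral $1-\int m$, and add up to $|r-r'|$. Hence that integral is
$\delta$. Now integrate
\begin{equation}\label{eq:pointwise}
\begin{aligned}
ur-u'r'&=(u-u')\,m+u\,(r-m)-u'\,(r'-m)\\
&\le\varepsilon\,m+B\,(r-m)-A\,(r'-m).
\end{aligned}
\end{equation}
Exchanging $(u,r)$ and $(u',r')$ gives the other sign. \qed
\end{proof}

Data perturbation is the case $u=u'$, and model perturbation is the case
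$r=r'$.

\subsection{Robustness to data perturbation}

\begin{assumption}\label{ass:range}
The model takes values in an interval $[A,B]$.
\end{assumption}

\begin{theorem}\label{th:pd-data}
Under Assumption~\ref{ass:range}, every \textbf{data perturbation} $p\to p'$
satisfies
\begin{align}
|\pd(z;f,p)-\pd(z;f,p')|&\le(B-A)\,\dtv(q,q'),\label{eq:pd-data}\\
|\cd(z;f,p)-\cd(z;f,p')|&\le(B-A)\,\dtv(q_z,q'_z).\label{eq:cd-data}
\end{align}
\end{theorem}
\begin{proof}
In Lemma~\ref{lem:overlap}, take $u=u'=f(z,\cdot)$ and $\varepsilon=0$, with
the densities $q,q'$ or $q_z,q'_z$. \qed
\end{proof}

The choice $A=-B$ gives \cite[Theorem~2]{source}, which assumes $|f|\le B$ and
has the constant $2B$. For predicted probabilities, $[A,B]=[0,1]$ gives the
constant $1$ in place of $2$.

For accumulated local effects, we need regularity only along the explained
feature.

\begin{assumption}\label{ass:lip}
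We have $|f(z+t,y)-f(z,y)|\le L|t|$ for all $z$, $t$ and $y$.
\end{assumption}

\begin{theorem}\label{th:ale-data}
Under Assumption~\ref{ass:lip}, every \textbf{data perturbation} $p\to p'$
satisfies
\begin{equation}\label{eq:ale-data}
|\ale(b;f,p)-\ale(b;f,p')|\le 2L\int_a^b\dtv(q_z,q'_z)\,dz.
\end{equation}
\end{theorem}
\begin{proof}
Extend the derivative $h$ to all points by
\begin{equation}\label{eq:h}
h(z,y)=\limsup_{k\to\infty}\;k\,\big[f(z+1/k,\,y)-f(z,y)\big],
\qquad k\in\mathbb{N}.
\end{equation}
This function is measurable and takes values in $[-L,L]$.
Apply~\eqref{eq:cd-data} with $h$ in place of $f$, and integrate over
$z\in[a,b]$ using~\eqref{eq:ale}. \qed
\end{proof}

A globally $L$-Lipschitz model satisfies Assumption~\ref{ass:lip}. If $z^*$
maximizes $\dtv(q_z,q'_z)$, the right-hand side of~\eqref{eq:ale-data} is at
most $2L\,(b-a)\,\dtv(q_{z^*},q'_{z^*})$. This is \cite[Theorem~4]{source}.

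\begin{remark}
No differentiability theorem is hidden in this proof. Formula~\eqref{eq:h}
defines a bounded function for every model satisfying
Assumption~\ref{ass:lip}. With this $h$, the integral~\eqref{eq:ale} is finite
and the proof goes through without any knowledge of where $f$ is
differentiable.
\end{remark}

\subsection{Robustness to model perturbation}

When the two densities coincide, the range condition in
Lemma~\ref{lem:overlap} is vacuous. The next result therefore needs neither of
the two assumptions.

\begin{theorem}\label{th:model}
Every \textbf{model perturbation} $f\to f'$ satisfies
\begin{align}
|\pd(z;f,p)-\pd(z;f',p)|&\le\|f-f'\|_\infty,\label{eq:pd-model}\\
|\cd(z;f,p)-\cd(z;f',p)|&\le\|f-f'\|_{\infty,\mX},\label{eq:cd-model}\\
|\ale(b;f,p)-\ale(b;f',p)|&\le(b-a)\,\|h-h'\|_{\infty,\mX},
\label{eq:ale-model}
\end{align}
where $h'=\partial f'/\partial z$.
\end{theorem}
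\begin{proof}
A bound with an infinite norm is trivial. Otherwise, take $u=f(z,\cdot)$ and
$u'=f'(z,\cdot)$ in Lemma~\ref{lem:overlap}. The choice $r=r'=q$
gives~\eqref{eq:pd-model}. The choice $r=r'=q_z$ gives~\eqref{eq:cd-model},
since $q_z(y)>0$ only if $(z,y)\in\mX$. For~\eqref{eq:ale-model},
apply~\eqref{eq:cd-model} to $h,h'$ for almost every $z\in[a,b]$ and integrate.
\qed
\end{proof}

These are \cite[Lemma~2 \& Theorem~5]{source}, so all six bounds are now
proved. In incremental learning~\cite{ipdp}, the data and the model change at
once. Keeping both terms of Lemma~\ref{lem:overlap} covers this case.

\begin{corollary}\label{cor:joint}
Let $\delta=\dtv(q,q')$ and $\delta_z=\dtv(q_z,q'_z)$. If $f$ and $f'$ take
values in $[A,B]$, then
\begin{align*}
|\pd(z;f,p)-\pd(z;f',p')|&\le(1-\delta)\,\|f-f'\|_\infty+\delta\,(B-A),\\
|\cd(z;f,p)-\cd(z;f',p')|&\le(1-\delta_z)\,\|f-f'\|_{\infty,\mX}
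+\delta_z\,(B-A).
\end{align*}
If $f$ and $f'$ satisfy Assumption~\ref{ass:lip} with the same $L$, then
\[
|\ale(b;f,p)-\ale(b;f',p')|
\le\int_a^b\big[(1-\delta_z)\,\|h-h'\|_{\infty,\mX}+2L\,\delta_z\big]\,dz.
\]
\end{corollary}
\begin{proof}
For the first two bounds, apply Lemma~\ref{lem:overlap} to $f(z,\cdot)$ and
$f'(z,\cdot)$, with the densities $q,q'$ or $q_z,q'_z$. For the third, extend
$h,h'$ by~\eqref{eq:h}, apply the lemma to $h(z,\cdot)$ and $h'(z,\cdot)$ with
$q_z,q'_z$ for almost every $z$, and integrate. \qed
\end{proof}

\section{Examples}\label{sec:examples}

We check on two models that the short proof loses nothing in the constants.
Both use two independent scalar features, so $q_z=q$ and $q'_z=q'$. Fix
$\delta,\varepsilon\in[0,1]$.

\subsection{Partial and conditional dependence}

\paragraph{Setup.}
Take the XOR model $f(z,y)=\mathbf{1}\{zy>0\}$ considered in~\cite{source}, and
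let $f'=(1-\varepsilon)f$. Both take values in $[0,1]$. Let $z$ be standard
normal, $q$ uniform on $[0,1]$, and $q'$ uniform on $[-\delta,1-\delta]$. Then
$\dtv(q,q')=\delta$, and both norms of $f-f'$ equal $\varepsilon$.

\paragraph{Results.}
At $z=1$, both effects fall from $1$ to $(1-\varepsilon)(1-\delta)$, that is,
by $(1-\delta)\varepsilon+\delta$. The first two bounds of
Corollary~\ref{cor:joint} are thus attained. Setting $\varepsilon=0$ gives
equality in~\eqref{eq:pd-data} and~\eqref{eq:cd-data}, and setting $\delta=0$
gives equality in~\eqref{eq:pd-model} and~\eqref{eq:cd-model}.

\subsection{Accumulated local effects}

\paragraph{Setup.}
Let $a<b$, let $z$ be uniform on $[a,b]$, and let $I,J$ be closed unit
intervals at distance at least $b-a$ from each other. Let $f$ be $L$ times the
Euclidean distance to the set $(\{a\}\times I)\cup(\{b\}\times J)$. This model
is globally $L$-Lipschitz. Take $q=\mathbf{1}_I$ and
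$q'=(1-\delta)\mathbf{1}_I+\delta\mathbf{1}_J$, so that $\dtv(q,q')=\delta$.

\paragraph{Results.}
The model equals $L(z-a)$ on $[a,b]\times I$ and $L(b-z)$ on $[a,b]\times J$.
The data perturbation therefore moves the effect at $b$ from $L(b-a)$ to
$(1-2\delta)L(b-a)$, which is equality in~\eqref{eq:ale-data}. The model
perturbation $f'(z,y)=f(z,y)+\varepsilon z$ gives equality
in~\eqref{eq:ale-model}.

\section{Conclusion}

The six robustness bounds of~\cite{source} are integrals of the single
inequality~\eqref{eq:pointwise}. It replaces the three separate computations of
the original proofs, and both of their auxiliary lemmas become unnecessary. The
resulting constants are optimal.

\paragraph{Limitations and future work.}
The original arguments were already elementary. Taken alone,
\cite[Theorem~2]{source} is one application of H\"older's inequality, and our
route to that statement gives a better constant but is not shorter. The
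simplification lies in the bounds for accumulated local effects and in proving
all six bounds at once. Like~\cite{source}, we treat accumulated local effects
only in uncentered form and for one feature. Higher-order effects involve mixed
derivatives and would need assumptions on those. Finally, optimality here is a
worst-case statement, and a particular fitted model may be much more stable.

\end{document}
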